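\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,enumitem,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\EE}{\mathbb E}
\newcommand{\ZZ}{\mathbb Z}
\newcommand{\plo}{\underline\pi}
\newcommand{\pup}{\overline\pi}
\begin{document}

\title{What the Revenue Meter Reveals about Co-optimized Consumption and EV Charging under Net Energy Metering}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider the inverse of the problem of co-optimizing household consumption and electric vehicle charging under net energy metering. The analyst sees the revenue meter under one fixed tariff and has no parametric model of the household. We assume independent renewables with densities bounded above and below across the net-zero zone, a bi-Lipschitz demand curve that is fixed within each pricing period, a charger at least as large as the price-elastic part of consumption, and varied charging requests, of which only the zero and maximal ones are labeled. The distribution of the readings then determines the renewable distributions and the charging policy exactly. It determines the demand curve between the sell and retail rates up to an error exponentially small in the length of the shortest pricing period, and the exponent is best possible. By contrast, open-loop charging reveals nothing about the shape of this curve. We also bound the error in predicting the response to any tariff whose rates lie between the observed ones.
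\end{abstract}

\section{Introduction}
We study what an outside observer can learn about a household that co-optimizes electric vehicle (EV) charging, flexible consumption, and behind-the-meter (BTM) renewables under net energy metering (NEM). Jeon, Tong, and Zhao \cite{jtz22} solved the forward problem: given the utility function and the renewable distributions, the optimal schedule is a procrastination threshold policy. They left two matters open. One is that these two inputs are unknown in practice, for which they suggested inverse reinforcement learning. The other is how EV owners would respond to different NEM policies. A regulator meets both at once, since it sees only the revenue meter and the tariff rarely changes.

The structure of the optimal policy makes this inference look impossible. When the household imports, its marginal utility is the retail rate. When it exports, its marginal utility is the sell rate. Every intermediate value occurs in the net-zero zone, where the meter reads zero. The intermediate prices are never posted, and the corresponding quantities are never measured.

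We show that co-optimized charging removes both obstacles. The remaining charging demand records what happened in the net-zero zone, and later purchases expose it. The policy also equates marginal utility with the expected marginal cost of postponed charging. This ties each hidden consumption level to later ones, and eventually to the two posted rates.

\subsection{Related works}
The net-zero zone was derived in \cite{alahmed}. The procrastination policy of \cite{jtz22} has been extended to storage \cite{jtz23} and to Markov renewables \cite{jtz25}. The latter work learns policy thresholds by reinforcement learning. It takes the utility as known and points to price--quantity data for estimating it. NEM policy studies calibrate a quadratic utility from a posited elasticity \cite{alahmed2}. Other work estimates BTM components from net load by statistical fitting \cite{bu} or inverse optimization \cite{esteban}. We are not aware of an earlier identification theorem for the model of \cite{jtz22}.

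In economics, the net-zero zone is an instance of bunching at a kink \cite{saez}. A single kink does not identify even one elasticity parameter when the hidden heterogeneity is unrestricted \cite{blomquist,bertanha}. Variation in budget sets can restore identification \cite{blomquist}, and our use of idle and full-power sessions to measure the width of the net-zero zone is a simple case of that idea. Dynamic responses to kinks have been studied in parametric models \cite{einav}.

That marginal utility is a martingale goes back to Hall \cite{hall}. The closest methodological work is \cite{escanciano}, which identifies marginal utility nonparametrically from an Euler equation with observed consumption and asset returns. Hidden states in dynamic models are identified under invertibility assumptions in \cite{hushum}, and rewards are in general not determined by an optimal policy \cite{cao}. In our problem the state, the actions, and the shocks are all hidden, and the required invertibility is proved. Moreover, the charging limit leaves gaps where no Euler equation is observed. These gaps set the accuracy of identification.

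\subsection{Summary of results and contributions}
The following results hold under assumptions A1--A4 of Section~\ref{sec:ass}, which the abstract summarizes.
\begin{itemize}
\item The meter determines the renewable distributions, the charging policy, and the joint distribution of renewables, total consumption, and charging (Theorem~\ref{th:policy}).
\item It determines marginal utility between the two rates to within $O(\rho^n)$, where $n$ is the length of the shortest pricing period and $\rho<1$ is explicit (Theorem~\ref{th:utility}). This order cannot be improved, even with sub-metering (Theorem~\ref{th:sharp}). An explicit random experiment attains it (Proposition~\ref{pr:formula}).
\item Under a flat tariff, identification is exact given two rectified normal environments with different variances and an observable overlap (Theorem~\ref{th:exact}). Under a flat tariff, Theorems~\ref{th:policy} and~\ref{th:utility} also allow correlation through a public finite-valued weather process (Proposition~\ref{pr:weather}).
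\item We give finite-sample bounds when renewables vanish with positive probability or when the charger is logged (Theorem~\ref{th:sample}). We bound the error in consumption, surplus, and bills predicted for tariffs with rates between the observed ones (Corollary~\ref{co:tariff}).
\end{itemize}

Vectors are in boldface. We write $[x]_a^b$ for the projection of $x$ on $[a,b]$, $|S|$ for Lebesgue measure, and $\|\cdot\|$ for the supremum norm. A tilde marks the quantities of a second household. All proofs are in the Appendix.

\section{Problem Formulation}
We use the model of \cite{jtz22} over intervals $t=0,\dots,T-1$. Energy is scaled so that the charger delivers at most one unit per interval.

\subsection{EV charging and consumption model}
\paragraph{Remaining charging demand $(y_t)$}
A session starts with a request $y_0\in[0,T]$. The charger supplies $v_t\in[0,1]$, and $y_{t+1}=y_t-v_t$. We require $y_T=0$, which is what the high penalty in \cite{jtz22} enforces.

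\paragraph{Consumption $(d_t)$}
Total consumption $d_t$ yields a strictly concave, differentiable utility $U_t(d_t)$. With several devices, $U_t$ is the utility of the best split of the total.

\paragraph{Net consumption $(z_t)$}
The household observes its renewable output $r_t\ge0$ before choosing $(v_t,d_t)$. The meter reads $z_t=v_t+d_t-r_t$.

\subsection{NEM time-of-use tariff model}
The payment in interval $t$ is $\pi_t^+z_t$ if $z_t\ge0$ and $\pi_t^-z_t$ otherwise, with $0\le\pi_t^-<\pi_t^+$. The horizon consists of $J$ consecutive \emph{pricing periods} with constant rates. In \cite{jtz22}, $J\le3$. The tariff is \emph{flat} if $J=1$. Let
\[
\Delta=\max_t(\pi_t^+-\pi_t^-),\quad \plo=\min_t\pi_t^-,\quad \pup=\max_t\pi_t^+ .
\]

\subsection{The co-optimization}
The household maximizes expected utility minus payments. Let $d_t^\pm$ solve $U_t'(d_t^\pm)=\pi_t^\pm$, and define
\begin{gather*}
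W_t=d_t^--d_t^+,\qquad s_t=r_t-d_t^+,\\
L_t(x)=U_t'\big(d_t^++[x]_0^{W_t}\big),\quad x\in\mathbb R .
\end{gather*}
Thus $W_t$ is the price-elastic part of consumption, and $s_t$ is the surplus renewable. Its distribution function is $F_t$. The marginal utility $L_t$ falls from $\pi_t^+$ to $\pi_t^-$ on $[0,W_t]$. Its inverse $w_t:[\pi_t^-,\pi_t^+]\to[0,W_t]$ is the \emph{demand curve}.

Given $v_t$, the first-order condition for consumption yields
\begin{equation}\label{eq:meter}
\begin{aligned}
d_t&=d_t^++[s_t-v_t]_0^{W_t},\\
z_t&=[s_t-v_t]_0^{W_t}-(s_t-v_t).
\end{aligned}
\end{equation}
The marginal cost of charging is then $L_t(s_t-v_t)$. The Bellman equation becomes
\begin{equation}\label{eq:dp}
\begin{aligned}
Q_t(y,s)&=\min_{v\in[0,1]}\Big\{\int_0^vL_t(s-a)\,da+C_{t+1}(y-v)\Big\},\\
C_t(y)&=\EE\, Q_t(y,s_t),
\end{aligned}
\end{equation}
where $C_T(0)=0$ and $C_t=+\infty$ outside $[0,T-t]$.

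\subsection{The inverse problem}
An analyst knows the tariff, the charger rating, and the scheduling window. Over repeated sessions it records $\mathbf z=(z_0,\dots,z_{T-1})$. It also knows whether a session is \emph{idle} ($y_0=0$), \emph{full-power} ($y_0=T$), or \emph{flexible} (a random request). It does not see the request of a flexible session, and it has no sub-meter. We call the three distributions of $\mathbf z$ the \emph{meter laws}.

Suppose for a moment that charging were fixed in advance, as in the open-loop benchmark of \cite{jtz22}. By \eqref{eq:meter}, the readings would depend on $L_t$ only through $W_t$. All demand curves with the same endpoints would give the same data, however long the session. Any information about the shape of the curve must come from the co-optimization.

\subsection{Model assumptions}\label{sec:ass}
\begin{enumerate}[label=A\arabic*.]
\item \emph{Demand curve.} Each pricing period has at least $n\ge2$ intervals, and $L_t$ is the same throughout a period. The levels $d_t^\pm$ exist, are positive, and may vary with $t$. Both $L_t$ and $w_t$ are $\Lambda$-Lipschitz.
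\item \emph{Charger size.} $W_t\le1$.
\item \emph{Renewables.} The $r_t$ are independent and integrable, and $0$ is in their supports. Apart from a possible atom at $0$, each has a density at most $B$. The density of $s_t$ is at least $b>0$ on $(0,1+W_t)$, and $F_t(0)\ge q>0$.
\item \emph{Requests.} The kind of session and the request are independent of the renewables. In flexible sessions, $\Pr(u<y_0\le u+1)\ge\kappa>0$ for all $u\in(0,T-1)$.
\end{enumerate}
A3 requires that renewables can exceed the total load in every interval of the window. For solar generation this means daytime sessions. Our bounds use the constants
\[
\rho=1-b,\qquad c=\Big(\prod_{k\ge0}\max\{q,\,1-B\Lambda\Delta\rho^k\}\Big)^{J}.
\]
Here $0<\rho<1$ and $c>0$, and neither depends on $T$ or $n$.

\section{Identification from the revenue meter}
We first recover the hidden flows and then the marginal utility.

\subsection{Hidden flows and the charging policy}
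\begin{theorem}[Exact disaggregation]\label{th:policy}
Under A1--A4, the meter laws determine $d_t^\pm$, the distribution of each $r_t$, the distribution of the request, and the optimal $(v_t,d_t)$ at every state $(y_t,r_t)$. Hence they determine the joint distribution of $(r_t,d_t,v_t)_{t<T}$.
\end{theorem}

The proof uses the sessions in which the household imports from interval $t$ until the deadline. In these sessions charging follows a schedule that depends only on $y_t$ and sums to $y_t$. The meter shows that schedule plus independent noise. The noise is bounded on one side, so it can be removed even though the readings are censored at zero. This gives the distribution of $y_t$, and the distributions at consecutive times give the policy.

The policy has the following form. By Lemma~\ref{le:gap}, the derivative $m_t=C_t'$ exists at nonintegers. For noninteger $u\in(0,T-t-1)$, define
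\begin{equation}\label{eq:g}
g_t(u)=w_t\big([m_{t+1}(u)]_{\pi_t^-}^{\pi_t^+}\big).
\end{equation}
This is the elastic consumption of a household that charges at a partial rate and leaves $u$ units for later. The proof of Theorem~\ref{th:policy} recovers $g_t$.

\subsection{Marginal utility}
Equation \eqref{eq:g} composes two unknown functions, so the policy does not directly give the demand curve. In addition, $m_{t+1}$ can jump at integers. The consumption levels in the \emph{blind set}
\[
Z_t=(0,W_t)\setminus\operatorname{range}(g_t)
\]
never appear in \eqref{eq:g}. We prove that the blind set shrinks geometrically with the time left in the pricing period, and that this is enough to separate the two functions.

\begin{theorem}[Identification of marginal utility]\label{th:utility}
If two households satisfy A1--A4 and have the same meter laws, then
\[
\max_t\|L_t-\tilde L_t\|\le\varepsilon_n:=\frac{\Delta\rho^{\,n-1}}{c}.
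\]
Here $\rho$ and $c$ are computed from the constants of the first household. The second may have different constants.
\end{theorem}

As an illustration, take a flat tariff, $r_t$ uniform on $[0,2]$, $d_t^+=0.5$, and a linear demand curve with $W_t=0.2$. Choose the price unit so that $\Delta=0.2$ and $\Lambda=1$. Then $\rho=1/2$ and $c\ge0.8$. With eight intervals, every marginal utility consistent with the meter laws is within $0.01\Delta$ of the true one.

\begin{theorem}[Sharpness]\label{th:sharp}
Fix a flat tariff and $b\in(0,1)$. There are constants $q,B,\Lambda$ with the following property. For every $T=n\ge2$, two households satisfying A1--A4 have the same renewable distributions and the same $(v_t,d_t,z_t)$ for every request and renewable path, and yet
\[
\|L_t-\tilde L_t\|\ge\frac{\Delta\rho^{\,n-1}}{16}.
\]
\end{theorem}

In the worst case, then, metering the panels, the charger, and the consumption separately improves on the revenue meter by at most a factor independent of $n$.

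\subsection{Computation of marginal utility}
The following experiment prices a consumption level $x\in(0,W_t)$ in a given pricing period. It uses only the constants of A1--A3 and the objects recovered in Theorem~\ref{th:policy}.
\begin{enumerate}
\item Let $t$ be the first interval of the period. Move $x$ by at most $\Lambda\Delta\rho^{n-1}$ to a point $x'\in[0,W_t]\setminus Z_t$. Return $\pi_t^+$ if $x'=0$, and $\pi_t^-$ if $x'=W_t$.
\item Otherwise find $u$ with $g_t(u)=x'$. Simulate the policy from $y_{t+1}=u$ until the first interval $\tau$ for which $y_{\tau+1}$ is an integer.
\item Return $\pi_\tau^+$ if $s_\tau-v_\tau\le0$, and $\pi_\tau^-$ if $s_\tau-v_\tau\ge W_\tau$. Otherwise start a new round with $x=s_\tau-v_\tau$ and the pricing period of $\tau$.
\end{enumerate}

\begin{proposition}[Marginal utility as an expected rate]\label{pr:formula}
Under A1--A3, the experiment is well defined and uses at most $1/c$ rounds on average. The expected returned rate is within $\Lambda^2\varepsilon_n$ of $L_t(x)$.
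\end{proposition}

Under a flat tariff, the position of $L_t(x)$ between the two rates is therefore, up to this error, the probability that the experiment ends with a purchase.

\subsection{Exact identification and correlated renewables}
The simulations in \cite{jtz22} use a stationary utility and rectified normal renewables. For such renewables, a second environment can remove the residual error, even with two-interval sessions.

\begin{theorem}[Exact identification]\label{th:exact}
Under a flat tariff, suppose a household is observed in two environments, such as two seasons, that satisfy A1--A4 and are known to share the same $L$. Suppose that in environment $i$ the output $r_{T-1}$ is the positive part of a normal variable with variance $\sigma_i^2$, where $\sigma_1\ne\sigma_2$. If the two ranges of $g_{T-2}$ intersect, then the meter laws determine $L$ exactly.
\end{theorem}

The conditions on $r_{T-1}$ and $g_{T-2}$ can be checked from the meter laws.

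\begin{proposition}[Public weather and forecasts]\label{pr:weather}
Under a flat tariff, let $(\omega_t)$ be a finite-valued process with an arbitrary joint law. The household sees $\omega_t$ at time $t$, and the analyst records it. Suppose that, given the whole path, the $r_t$ satisfy A3, with the law of $r_t$ depending only on $(\omega_0,\dots,\omega_t)$. Suppose A1, A2, and A4 hold, with the kind of session and the request independent of $(\omega_t,r_t)_{t<T}$. Then Theorems~\ref{th:policy} and~\ref{th:utility} hold, with distributions and policies conditional on the weather.
\end{proposition}

\section{Estimation and tariff analysis}
\subsection{Finitely many sessions}
Suppose the analyst has $N$ independent sessions of each kind. The \emph{test events} are $\{z_t\le a\}$ and
\begin{equation}\label{eq:tests}
\Big\{z_k\ge a_k\text{ for all }k\ge t,\ \ \sum_{k\ge t}z_k>a\Big\},
\end{equation}
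for all $t$ and all real $a,a_k$. If the charger is logged, then $y_t=\sum_{k\ge t}v_k$ is observed, and we replace \eqref{eq:tests} by $\{y_t\le a\}$.

Among households satisfying A1--A4 with the given constants, choose one that minimizes, to within $N^{-1/2}$, the largest difference between the probability and the observed frequency of a test event. Call its marginal utility $\hat L_t$. Let $\kappa_*$ be the infimum of $\Pr(u<y_t\le u+1)$ in flexible sessions, over $t\le T-2$ and $u\in(0,T-t-1)$.

\begin{theorem}[Finite-sample error]\label{th:sample}
Assume A1--A4. There is a constant $C$, depending only on $q,b,B,\Lambda$ and the rates, such that each bound below holds with probability at least $1-\gamma$.
\begin{enumerate}[label=(\alph*)]
\item With the meter alone, if $\Pr(r_t=0)\ge q$ for all $t$,
\[
\max_t\|\hat L_t-L_t\|\le\varepsilon_n+\frac{C^T}{c\kappa}\sqrt{\frac{\log(2N/\gamma)}{N}} .
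\]
\item With the meter and the charger log,
\[
\max_t\|\hat L_t-L_t\|\le\varepsilon_n+\frac{CT}{c\kappa_*}\sqrt{\frac{\log(2T/\gamma)}{N}} .
\]
\end{enumerate}
\end{theorem}

The sampling error has the parametric rate in $N$, up to a logarithm, although the model is nonparametric. In case (a), with a flat tariff and uniform requests, accuracy $\varepsilon$ follows from a number of sessions polynomial in $1/\varepsilon$, each of length $\Theta(\log(1/\varepsilon))$. We make no claim about the cost of computing this estimator.

\subsection{Responses to other NEM policies}
\begin{corollary}[Counterfactual tariffs]\label{co:tariff}
Let two households satisfy A1--A4 with the same constants and have the same meter laws. Consider any NEM tariff whose two rates in interval $t$ lie in $[\pi_t^-,\pi_t^+]$. Give both households the same request and renewables, and let them respond optimally. Then
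\[
\frac1T\,\EE\sum_t(d_t-\tilde d_t)^2\le\Lambda^2\varepsilon_n^2 .
\]
Their expected surpluses, with utility measured from $d_t^+$, differ by at most $T\varepsilon_n$. Their expected bills differ by at most $T\Lambda\varepsilon_n(\pup+\varepsilon_n)$.
\end{corollary}

The restriction on the rates is necessary. Changing $U_t'$ outside $[d_t^+,d_t^-]$ alters neither \eqref{eq:meter} nor \eqref{eq:dp}, so it leaves the data unchanged.

\section{Conclusion}
Under A1--A4, a co-optimizing household discloses its renewable distributions and its policy through the revenue meter. It also discloses its demand curve between the two NEM rates, up to an exponentially small error whose order we determined. This allows tariffs in that range to be evaluated without a pricing experiment. It also shows that the net-zero zone does not keep preferences private.

The analysis assumes an exactly optimal household and a known window in which renewables can always exceed the load. We have not treated overnight sessions, storage, or correlation that the analyst cannot observe. We do not know whether the factor $C^T$ in Theorem~\ref{th:sample}(a) is necessary.

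\appendices
\section{Proofs}
Throughout, an unsubscripted $C$ denotes a constant that depends only on $q,b,B,\Lambda$ and the rates. It may change from line to line.

\subsection{Lemmas on the forward problem}
Define
\begin{align*}
\theta_t(p)&=\arg\max_y\,\{py-C_t(y)\},\\
\Gamma_t&=\{p\in(\pi_t^-,\pi_t^+):\theta_{t+1}(p)\in\ZZ\}.
\end{align*}
The procrastination thresholds of \cite{jtz22} are $\theta_{t+1}(\pi_t^\pm)$.

\begin{lemma}\label{le:gap}
Under A1--A3, $C_t$ is strictly convex on $[0,T-t]$, has slopes in $[\plo,\pup]$, and is differentiable at nonintegers. If interval $t$ is followed by $k$ intervals of the same pricing period, then $|\Gamma_t|\le\Delta\rho^k$.
\end{lemma}

\begin{proof}
The first claim is vacuous for $C_T$. Assume it for $C_{t+1}$. Then $\theta=\theta_{t+1}$ is single-valued, continuous, and nondecreasing. It runs from $\theta(\plo)=0$ to $\theta(\pup)=T-t-1$ and takes each noninteger value at most once.

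For $p\ne\pi_t^\pm$, the function $pv-\int_0^vL_t(s-a)\,da$ has the unique maximizer
\[
A(p,s)=\begin{cases}0,&p<\pi_t^-,\\ [s-w_t(p)]_0^1,&\pi_t^-<p<\pi_t^+,\\ 1,&p>\pi_t^+\end{cases}
\]
on $[0,1]$. So $py-Q_t(y,s)$ has the unique maximizer $Y(p,s)=\theta(p)+A(p,s)$. The left derivative of the convex function $Q_t(\cdot,s)$ at $y\in(0,T-t]$ is therefore
\begin{equation}\label{eq:left}
\plo+|\{p\in(\plo,\pup):Y(p,s)<y\}| .
\end{equation}
Taking expectations, the left derivative of $C_t$ is $\plo+\mu_t([0,y))$, where
\begin{equation}\label{eq:mu}
\mu_t(S)=\int_{\plo}^{\pup}\Pr\big(Y(p,s_t)\in S\big)\,dp .
\end{equation}
This proves the bound on the slopes.

Let $y$ be a noninteger. For all but finitely many $p$ we have $\theta(p)\notin\{y,y-1\}$. Then $Y=y$ requires $A$ to take a given value in $(0,1)$, which has probability zero. Thus $\mu_t(\{y\})=0$, and $C_t$ is differentiable at $y$.

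Strict convexity holds because $\mu_t$ has full support. Indeed, by continuity of $\theta$, prices below $\pi_t^-$ put mass on every open subinterval of $(0,\theta(\pi_t^-))$. Prices above $\pi_t^+$ do the same for $(\theta(\pi_t^+)+1,T-t)$. If $\theta(\pi_t^-)<y<\theta(\pi_t^+)+1$, then $0<y-\theta(p)<1$ on a nonempty open set of prices in $(\pi_t^-,\pi_t^+)$. For these prices $A(p,s_t)$ has density at least $b$ on $(0,1)$, so $y$ is in the support.

For the last claim, the formula for the derivative of $C_t$ gives
\begin{equation}\label{eq:atoms}
\mu_t(\ZZ)=|\{p\in(\plo,\pup):\theta_t(p)\in\ZZ\}| .
\end{equation}
We compare this with \eqref{eq:mu}. If $p\notin[\pi_t^-,\pi_t^+]$, then $Y(p,s)$ does not depend on $s$. It maximizes $py-Q_t(y,s)$ for every $s$, so it equals $\theta_t(p)$. These prices contribute equally to \eqref{eq:mu} and \eqref{eq:atoms}. If $p\in(\pi_t^-,\pi_t^+)\setminus\Gamma_t$, then $\Pr(Y\in\ZZ)=0$. If $p\in\Gamma_t$, then
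\[
\Pr(Y\in\ZZ)=1-\Pr\big(0<s_t-w_t(p)<1\big)\le\rho .
\]
Hence $|\{p\in(\pi_t^-,\pi_t^+):\theta_t(p)\in\ZZ\}|\le\rho|\Gamma_t|$. The left side is $|\Gamma_{t-1}|$ when $t-1$ and $t$ are in the same period. Since $|\Gamma_t|\le\Delta$ always, the claim follows.
\end{proof}

For noninteger $u$, we have $m_{t+1}(u)=p$ exactly when $\theta_{t+1}(p)=u$. So $Z_t=w_t(\Gamma_t)$, a finite union of intervals with $|Z_t|\le\Lambda|\Gamma_t|$. Put $\beta_t=\min\{1-q,B\Lambda|\Gamma_t|\}$. Lemma~\ref{le:gap} gives
\begin{equation}\label{eq:c}
\prod_{t=0}^{T-1}(1-\beta_t)\ge c .
\end{equation}
Let $G_t(u)=-\infty$ if $m_{t+1}(u)\ge\pi_t^+$, let $G_t(u)=+\infty$ if $m_{t+1}(u)<\pi_t^-$, and let $G_t(u)=g_t(u)$ otherwise. Parts (a) and (b) of the next lemma restate the threshold structure of \cite{jtz22,jtz25} in the form we need.

\begin{lemma}\label{le:policy}
Under A1--A3, the minimizer $v$ in \eqref{eq:dp} at $(y,s)$ is unique. Let $y'=y-v$.
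\begin{enumerate}[label=(\alph*)]
\item For noninteger $u\in(0,T-t-1)$ and $y\in(u,u+1]$, we have $y'>u$ if and only if $s<y-u+G_t(u)$.
\item Let $v_t^+(y)=[y-\theta_{t+1}(\pi_t^+)]_0^1$. Then $z_t>0$ if and only if $s<v_t^+(y)$. In that case, and also when $s\le0$, we have $v=v_t^+(y)$.
\item For noninteger $y$, the derivative $\lambda=\partial_yQ_t(y,s)$ exists and is nonincreasing in $s$, and $m_t(y)=\EE\lambda$. Moreover $\theta_{t+1}(\lambda)=y'$, and
\[
\lambda\le L_t(s-v)\text{ if }v<1,\quad \lambda\ge L_t(s-v)\text{ if }v>0 .
\]
\item For noninteger $y$, $\Pr(s_t-v\in Z_t)\le\beta_t$.
\end{enumerate}
\end{lemma}

\begin{proof}
The objective in \eqref{eq:dp} is strictly convex, so $v$ is unique.

(a) We have $v<y-u$ exactly when the derivative of the objective at $y-u$ is positive. This means $L_t(s-y+u)>m_{t+1}(u)$, that is, $s-y+u<G_t(u)$.

(b) The point $v_t^+(y)$ minimizes $\pi_t^+a+C_{t+1}(y-a)$ over $a\in[0,1]$. On $\{a\ge s\}$ this function differs from the objective by a constant. If the minimizer of either function exceeds $s$, it is a local minimizer of the other, so the two minimizers coincide. If $s\le0$, the functions agree everywhere. By \eqref{eq:meter}, $z_t>0$ means $v>s$.

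(c) A number $\lambda$ is a subgradient of $Q_t(\cdot,s)$ at $y$ exactly when $y'=\theta_{t+1}(\lambda)$ and $v$ maximizes $\lambda v-\int_0^vL_t(s-a)\,da$ on $[0,1]$. These are the stated conditions. Since $y$ is not an integer, either $0<v<1$ and $\lambda=L_t(s-v)$, or $y'\notin\ZZ$ and $\lambda=m_{t+1}(y')$. So $\lambda$ is unique. The other claims follow from \eqref{eq:left}.

(d) Suppose $s-v\in Z_t$. Let $p=L_t(s-v)\in\Gamma_t$ and $j=\theta_{t+1}(p)\in\ZZ$. By (c), $y-v\le j$ if $v<1$, and $y-v\ge j$ if $v>0$. Hence $v=[y-j]_0^1$ and $s=w_t(p)+[y-j]_0^1$. As $p$ ranges over $\Gamma_t$, these values of $s$ form a subset of $(0,\infty)$ of measure at most $\Lambda|\Gamma_t|$. Now apply A3.
\end{proof}

\subsection{Proof of Theorem~\ref{th:policy}}
Consider two households that satisfy A1--A4. Let $\delta_z$ be the largest Kolmogorov distance between their laws of a single reading $z_t$ in an idle or full-power session. Let $\delta_y$ be the largest Kolmogorov distance between their laws of $y_t$ in a flexible session. Put
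\[
\eta=\max_t\max\big\{\|F_t-\tilde F_t\|,\ |W_t-\tilde W_t|,\ \|g_t-\tilde g_t\|\big\}.
\]

\begin{lemma}\label{le:laws}
With constants valid for both households, $\kappa_*\ge\kappa q^T$ and $\eta\le C(\delta_z+\delta_y)/\kappa_*$.
\end{lemma}

\begin{proof}
With probability at least $q$, independently of $y_t$, we have $s_t\le0$ and so $y_{t+1}=y_t-v_t^+(y_t)$. This map is nondecreasing and 1-Lipschitz from $[0,T-t]$ onto $[0,T-t-1]$. For $u\in(0,T-t-2)$, the preimage of $(u,u+1]$ therefore contains some $(u',u'+1]$ with $u'\in(0,T-t-1)$. Induction from A4 gives the bound on $\kappa_*$.

Fix $t$ and drop it from $F,W,g,G$. By \eqref{eq:meter},
\begin{align*}
F(x)&=\Pr(z_t\ge1-x\mid\text{full-power}),&&x<1,\\
F(W+x)&=\Pr(z_t\ge-x\mid\text{idle}),&&x\ge0 .
\end{align*}
So $|F-\tilde F|\le\delta_z$ on $(-\infty,1]$, using continuity at $1$. If $W\le\tilde W$, then A2 and A3 give
\begin{align*}
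b(\tilde W-W)&\le\tilde F(\tilde W)-\tilde F(W)\\
&\le|\tilde F(\tilde W)-F(W)|+|F(W)-\tilde F(W)|\le2\delta_z .
\end{align*}
The other case is symmetric. For $x\ge1\ge W$, the identity for idle sessions gives $|F(x)-\tilde F(x)|\le\delta_z+B|W-\tilde W|$. Hence
\begin{equation}\label{eq:FW}
|W-\tilde W|+\|F-\tilde F\|\le C\delta_z .
\end{equation}

Now fix a noninteger $u\in(0,T-t-1)$. By Lemma~\ref{le:policy}(a), the function $\psi(y)=\Pr(y_{t+1}>u\mid y_t=y)$ is
\[
\psi(y)=\begin{cases}0,&y\le u,\\ F(y-u+G(u)),&u<y\le u+1,\\ 1,&y>u+1.\end{cases}
\]
We have $|\EE\psi(y_t)-\EE\tilde\psi(\tilde y_t)|\le\delta_y$. Since $\tilde\psi$ is monotone with values in $[0,1]$, we also have $|\EE\tilde\psi(\tilde y_t)-\EE\tilde\psi(y_t)|\le\delta_y$. Thus $|\EE(\tilde\psi-\psi)(y_t)|\le2\delta_y$.

Suppose $\tilde g(u)-g(u)>|W-\tilde W|$. Then $g(u)<W$ and $\tilde g(u)>0$, so $G(u)\le g(u)$ and $\tilde G(u)\ge\tilde g(u)$. By A3,
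\[
\tilde\psi-\psi\ge b\big(\tilde g(u)-g(u)\big)-\|F-\tilde F\|\quad\text{on }(u,u+1],
\]
and $\tilde\psi=\psi$ elsewhere. It follows that
\[
b\big(\tilde g(u)-g(u)\big)\le\|F-\tilde F\|+2\delta_y/\kappa_* .
\]
The same argument applied to $\psi-\tilde\psi$ bounds $g(u)-\tilde g(u)$. With \eqref{eq:FW}, this proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:policy}]
Let two households have the same meter laws. Then $\delta_z=0$, so $F_t=\tilde F_t$ and $W_t=\tilde W_t$ by \eqref{eq:FW}. The least point of the support of $F_t$ is $-d_t^+$. So $d_t^\pm$ and the laws of $r_t$ agree.

Fix $t$. Let $\mathbf v^+(y)\in[0,1]^{T-t}$ be the schedule obtained from $y_t=y$ by applying $v_k^+$ in every interval $k\ge t$. Its entries sum to $y$. Write $\mathbf z$ and $\mathbf s$ for the readings and surpluses from $t$ on. Apply Lemma~\ref{le:policy}(b) one interval at a time. It shows that $\mathbf z$ lies in the open positive orthant exactly when $\mathbf v^+(y_t)-\mathbf s$ does, and that the two vectors are then equal. Hence, for every Borel subset $S$ of that orthant,
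\begin{equation}\label{eq:probe}
\Pr(\mathbf z\in S)=\int\Pr(\mathbf v-\mathbf s\in S)\,\xi(d\mathbf v),
\end{equation}
where $\xi$ is the law of $\mathbf v^+(y_t)$. We used that $\mathbf s$ is independent of $y_t$.

We claim that a finite signed measure $\xi$ on the cube is zero if the right side of \eqref{eq:probe} vanishes for all such $S$. We use Titchmarsh's theorem \cite[Thm.~4.3.3]{hormander}: for two nonzero compactly supported signed measures on $\mathbb R$, the largest support point of their convolution is the sum of their largest support points.

In dimension one, restrict the law of $-s_t$ to $[-1,d_t^+]$. This does not change its convolution with $\xi$ on $(0,\infty)$. If $\xi\ne0$, the convolution has a support point at or above $d_t^+>0$, a contradiction.

In higher dimension, fix Borel sets $S_k\subset(0,\infty)$ for $k>t$. The one-dimensional case shows that
\[
\int_{\{v_t\in E\}}\prod_{k>t}\Pr(v_k-s_k\in S_k)\,\xi(d\mathbf v)=0
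\]
for every Borel set $E$. So $\xi(E\times\cdot)$ satisfies the hypothesis in one dimension less. The claim follows by induction.

Applying the claim to $\xi-\tilde\xi$ gives $\xi=\tilde\xi$. Summing coordinates, $y_t$ and $\tilde y_t$ have the same law for every $t$, including $t=0$. So $\delta_y=0$, and $\eta=0$ by Lemma~\ref{le:laws}.

Finally, $g_t$ determines $G_t$ except at one point at most. Indeed, $g_t(u)=0$ means $G_t(u)=-\infty$. Also $g_t(u)=W_t$ means $G_t(u)=+\infty$ unless $m_{t+1}(u)=\pi_t^-$, and $m_{t+1}$ is strictly increasing. By Lemma~\ref{le:policy}(a), at every state the two households agree on whether $y'>u$ for almost every $u$. So they choose the same $v_t$, and by \eqref{eq:meter} the same $d_t$.
\end{proof}

\subsection{Proof of Theorem~\ref{th:utility}}
Equal meter laws give $\eta=0$, as just shown. The theorem is then a case of the following lemma, in which the constants of the second household enter only through the term containing $\eta$.

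\begin{lemma}\label{le:stable}
$\displaystyle\max_t\|L_t-\tilde L_t\|\le(\Delta\rho^{n-1}+CT\eta)/c$.
\end{lemma}

\begin{proof}
Let $\varphi_t=L_t-\tilde L_t$ and $\Phi=\max_t\|\varphi_t\|$. Let $e_t=\|m_t-\tilde m_t\|$, with $e_T=0$. Let $\tilde\Lambda$ be a Lipschitz constant of the $\tilde L_t$.

\emph{Step 1: outside the blind set.} We claim
\begin{equation}\label{eq:off}
|\varphi_t(x)|\le e_{t+1}+\tilde\Lambda\eta\qquad\text{for }x\notin Z_t .
\end{equation}
For $x\le0$ we have $\varphi_t(x)=0$. For $x\ge W_t$ we have $L_t(x)=\pi_t^-=\tilde L_t(x+\tilde W_t-W_t)$, which gives the bound. Otherwise $x=g_t(u)$ and $L_t(x)=m_{t+1}(u)$ for a noninteger $u$. By \eqref{eq:g}, $\tilde L_t(\tilde g_t(u))$ is the projection of $\tilde m_{t+1}(u)$ on $[\pi_t^-,\pi_t^+]$. It is therefore within $e_{t+1}$ of $L_t(x)$. It is also within $\tilde\Lambda\eta$ of $\tilde L_t(x)$.

\emph{Step 2: inside the blind set.} Let $x$ lie in a component of $Z_t$ with endpoints $x_1\le x_2$. By continuity, \eqref{eq:off} holds at both endpoints. By monotonicity,
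\[
L_t(x_2)-\tilde L_t(x_1)\le\varphi_t(x)\le L_t(x_1)-\tilde L_t(x_2).
\]
Since $L_t(x_1)-L_t(x_2)\le|\Gamma_t|$, we obtain
\begin{equation}\label{eq:all}
\|\varphi_t\|\le e_{t+1}+\tilde\Lambda\eta+|\Gamma_t| .
\end{equation}

\emph{Step 3: the multipliers.} Put both households in the same state $(y,s)$ with $y\notin\ZZ$. We use Lemma~\ref{le:policy}(c) to show
\begin{equation}\label{eq:lam}
|\lambda-\tilde\lambda|\le\max\{e_{t+1},\,|\varphi_t(s-v)|\}.
\end{equation}
If $\tilde v=v$, then either $0<v<1$ and $\lambda-\tilde\lambda=\varphi_t(s-v)$, or $y'\notin\ZZ$ and $\lambda-\tilde\lambda=(m_{t+1}-\tilde m_{t+1})(y')$.

If $\tilde v<v$, choose a noninteger $u$ strictly between $y-v$ and $y-\tilde v$. Then $\lambda\le m_{t+1}(u)$ and $\tilde\lambda\ge\tilde m_{t+1}(u)$, so $\lambda-\tilde\lambda\le e_{t+1}$. Also $\lambda\ge L_t(s-v)$ and $\tilde\lambda\le\tilde L_t(s-\tilde v)\le\tilde L_t(s-v)$, so $\lambda-\tilde\lambda\ge\varphi_t(s-v)$.

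If $\tilde v>v$, the same argument with the inequalities reversed gives $-e_{t+1}\le\lambda-\tilde\lambda\le\varphi_t(s-v)$.

\emph{Step 4: contraction.} Let $c_t=\prod_{k\ge t}(1-\beta_k)$ and $K=\tilde\Lambda+\pup-\plo$. We show by backward induction that
\begin{equation}\label{eq:ind}
e_t\le(1-c_t)\Phi+(T-t)K\eta .
\end{equation}
This holds for $t=T$. Assume it for $t+1$, and write
\[
m_t(y)-\tilde m_t(y)=\int(\lambda-\tilde\lambda)\,dF_t+\int\tilde\lambda\,d(F_t-\tilde F_t).
\]
The function $\tilde\lambda$ is monotone in $s$ with values in $[\plo,\pup]$. So the second integral is at most $(\pup-\plo)\eta$ in absolute value. Put
\[
R=(1-c_{t+1})\Phi+(T-t-1)K\eta+\tilde\Lambda\eta .
\]
By \eqref{eq:off} and \eqref{eq:lam}, $|\lambda-\tilde\lambda|\le R$ when $s-v\notin Z_t$. In all cases $|\lambda-\tilde\lambda|\le\max\{e_{t+1},\Phi\}\le R+c_{t+1}\Phi$. By Lemma~\ref{le:policy}(d), the first integral is at most $R+\beta_tc_{t+1}\Phi$ in absolute value. This proves \eqref{eq:ind}.

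Now let $t$ be the first interval of a pricing period in which $\Phi$ is attained. By A1, $\|\varphi_t\|=\Phi$. By Lemma~\ref{le:gap}, $|\Gamma_t|\le\Delta\rho^{n-1}$. Combining \eqref{eq:all}, \eqref{eq:ind}, and \eqref{eq:c} gives $\Phi\le(1-c)\Phi+TK\eta+\Delta\rho^{n-1}$.
\end{proof}

\subsection{Proof of Theorem~\ref{th:sharp}}
\begin{proof}
Choose $d^+>0$ and $0<W\le\rho$ with $b(d^++W+1)<1$. Let every $r_t$ have density $b$ on $(0,d^++W+1)$ and its remaining mass at $0$. Then
\[
F(x)=\rho+b(x-W)\qquad\text{on }[0,1+W].
\]
Take requests uniform on $(0,T)$. The first household has $w(p)=W(\pi^+-p)/\Delta$.

Let $\alpha_t=\mu_t(\{0\})$ and $\alpha_T=\Delta$. For $p\in(\pi^-,\pi^+)$, we have $\theta_t(p)=0$ exactly when $p\le\pi^-+\alpha_t$. By \eqref{eq:mu},
\[
\alpha_t=\int_{\pi^-}^{\pi^-+\alpha_{t+1}}F(w(p))\,dp
=\rho\alpha_{t+1}\Big(1-\frac{bW\alpha_{t+1}}{2\rho\Delta}\Big).
\]
So $\alpha_t\le\alpha_{t+1}$ and $\alpha_t\le\Delta\rho^{T-t}$. Substituting the latter bound gives
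\[
\alpha_1\ge\Delta\rho^{T-1}\Big(1-\frac{bW}{2\rho}\sum_{k\ge0}\rho^k\Big)\ge\frac{\Delta\rho^{T-1}}2 .
\]

Let $I=[\pi^-,\pi^-+\alpha_1]$. Let $h$ vanish outside $I$ and consist of a positive tent on the first half of $I$ and a negative tent on the second, with slopes $\pm W/(2\Delta)$. Then $\int h=0$ and $\|h\|=W\alpha_1/(8\Delta)$. The second household has $\tilde w=w+h$ and is otherwise the same. This curve is decreasing and bi-Lipschitz, with constants independent of $T$. Since $|L(\tilde w(p))-p|=\Delta|h(p)|/W$, we get
\[
\|L-\tilde L\|=\alpha_1/8\ge\Delta\rho^{T-1}/16 .
\]

We show $\tilde C_t=C_t$ by backward induction. Both vanish at $0$, so it suffices to compare $\mu_t([0,y))$ and $\tilde\mu_t([0,y))$. If $\tilde C_{t+1}=C_{t+1}$, the integrands in \eqref{eq:mu} agree for $p\notin I$. On $I$ we have $\theta_{t+1}=0$. There both integrands equal $1$ if $y>1$. If $0<y\le1$, they are $F(y+w(p))$ and $F(y+\tilde w(p))$. Their difference is $bh(p)$, which integrates to zero.

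Finally, $m_{t+1}(u)>\pi^-+\alpha_{t+1}\ge\pi^-+\alpha_1$ for $u>0$, and $w=\tilde w$ at such prices. Hence $G_t=\tilde G_t$. By Lemma~\ref{le:policy}(a) and \eqref{eq:meter}, the two households act identically.
\end{proof}

\subsection{Proof of Theorem~\ref{th:exact}}
\begin{proof}
Let $\tilde L$ belong to a household with the same meter laws. By Theorem~\ref{th:policy} and its proof, it has the same $W$, the same $F_t$, and the same functions $g_{T-2}$. Call these functions $g^1$ and $g^2$.

Let $X$ be standard normal. In environment $i$ we can write $s_{T-1}=\max\{a_i+\sigma_iX,-d^+_{T-1}\}$. Define
\[
M_i(y)=\EE L(a_i+\sigma_iX-y),\qquad y\in\mathbb R .
\]
As a Gaussian convolution, $M_i$ is real analytic. It has a positive derivative and maps $\mathbb R$ onto $(\pi^-,\pi^+)$. For $y\in(0,1)$ we have $m_{T-1}(y)=\EE L(s_{T-1}-y)=M_i(y)$, because $L$ is constant on $(-\infty,0]$. Thus $L\circ g^i=M_i$ on $(0,1)$, and likewise $\tilde L\circ g^i=\tilde M_i$.

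The ranges of $g^1$ and $g^2$ are open intervals that intersect. So on a nonempty open interval,
\[
M_2^{-1}\circ M_1=(g^2)^{-1}\circ g^1=\tilde M_2^{-1}\circ\tilde M_1 .
\]
The outer two functions are analytic on $\mathbb R$, so they are equal everywhere. Call this function $\chi$. Then $D_i=M_i-\tilde M_i$ satisfy $D_1=D_2\circ\chi$. Taking $\sigma_1<\sigma_2$, we obtain
\[
D_1(y)=\EE D_1\Big(\chi(y)+a_1-a_2-\sqrt{\sigma_2^2-\sigma_1^2}\,X\Big).
\]
The function $D_1$ is continuous and vanishes at infinity, so $|D_1|$ attains its maximum. At a maximizer, the identity forces $|D_1|$ to be constant. Hence $D_1=0$. The continuous, compactly supported function $L-\tilde L$ thus has zero convolution with a Gaussian. Taking Fourier transforms gives $L=\tilde L$.
\end{proof}

\subsection{Proof of Theorem~\ref{th:sample}}
\begin{proof}
Let the second household be the fitted one. Let $\delta$ be the largest difference between the two households' probabilities of a test event. It is at most $N^{-1/2}$ plus twice the largest sampling error of the true household. We use two standard bounds \cite[Ch.~12]{dgl} on the probability that a uniform sampling error exceeds $x$. For half-lines it is at most $2e^{-2Nx^2}$. For a class that cuts at most $M$ subsets out of any $N$ points, it is at most $8Me^{-Nx^2/32}$.

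(b) The first bound and a union bound give $\delta\le C\sqrt{\log(2T/\gamma)/N}$. Since $\delta_z,\delta_y\le\delta$, Lemmas~\ref{le:laws} and~\ref{le:stable} give the claim.

(a) An event \eqref{eq:tests} is an intersection of at most $T+1$ half-spaces with fixed normals. So we may take $M=2T(N+1)^{T+1}$, and $\delta\le C\sqrt{T\log(2N/\gamma)/N}$. It remains to bound $\delta_y$.

Write the law of $r_k$ as an atom of mass $q_k\ge q$ at zero plus a measure $\nu_k$ with density at most $B$. Its convolution inverse on $[0,\infty)$ is the locally finite signed measure
\[
H_k=\sum_{j\ge0}(-1)^jq_k^{-j-1}\nu_k^{*j}.
\]
Since $\nu_k^{*j}([0,1])\le B^j/j!$, the total variation of $H_k$ on $[0,1]$ is at most $e^{B/q}/q$.

Fix $t$ and $u$. Let $H=\bigotimes_{k\ge t}H_k$ and $S=\{\mathbf v\ge0:\sum_{k\ge t}v_k>u\}$. For $\mathbf v$ in the unit cube,
\[
\mathbf 1_S(\mathbf v)=\int_{[0,1]^{T-t}}\Pr(\mathbf v-\mathbf r-\mathbf a\in S)\,H(d\mathbf a),
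\]
because $H$ inverts the law of $\mathbf r$ and the integrand vanishes when some $a_k>1$. The event in the integrand is $\mathbf v-\mathbf s\in S_{\mathbf a}$, where $S_{\mathbf a}=S+\mathbf a+\mathbf d^+$. This set has the form \eqref{eq:tests} and lies in the open positive orthant.

By \eqref{eq:probe}, the $\xi$-average of $\Pr(\mathbf v-\mathbf s\in S_{\mathbf a})$ is within $\delta$ of the $\tilde\xi$-average of $\Pr(\mathbf v-\tilde{\mathbf s}\in S_{\mathbf a})$. Replace $\tilde s_k$ by $s_k$ one coordinate at a time. Given the other coordinates, the event is empty or a half-line. So by \eqref{eq:FW} each replacement changes the probability by at most $C\delta$. Integrating against $H$ gives
\[
|\xi(S)-\tilde\xi(S)|\le(e^{B/q}/q)^T(1+CT)\,\delta .
\]
Since $\xi(S)=\Pr(y_t>u)$, we have $\delta_y\le C^T\delta$. Lemmas~\ref{le:laws} and~\ref{le:stable} complete the proof.
\end{proof}

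\subsection{Proofs of the propositions and the corollary}
\begin{proof}[Proof of Proposition~\ref{pr:formula}]
The point $x'$ exists because $|Z_t|\le\Lambda\Delta\rho^{n-1}$ and $0,W_t\notin Z_t$. Moving to it changes $L_t$ by at most $\Lambda^2\Delta\rho^{n-1}$.

In step 2, $\tau\le T-1$ because $y_T=0$. For $t<k\le\tau$ the state $y_k$ is a noninteger, so $m_k(y_k)=\EE[\lambda_k\mid y_k]$ by Lemma~\ref{le:policy}(c). If $k<\tau$, then $\lambda_k=m_{k+1}(y_{k+1})$. If $k=\tau$, then $0<v_k<1$ and $\lambda_k=L_k(s_k-v_k)$. Optional stopping gives
\[
L_t(x')=m_{t+1}(u)=\EE L_\tau(s_\tau-v_\tau).
\]
The value $L_\tau(s_\tau-v_\tau)$ is either the returned rate or the marginal utility at the start of the next round.

A new round starts only if $0<s_\tau-v_\tau<W_\tau$. Since $\theta_{\tau+1}(\lambda_\tau)=y_{\tau+1}\in\ZZ$, this implies $s_\tau-v_\tau\in Z_\tau$. By Lemma~\ref{le:policy}(d) and \eqref{eq:c}, each round is the last with conditional probability at least $c$. So round $i$ is played with probability at most $(1-c)^{i-1}$. Each round played changes the expected value by at most $\Lambda^2\Delta\rho^{n-1}$. Summing over $i$ and using bounded convergence proves both claims.
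\end{proof}

\begin{proof}[Proof of Proposition~\ref{pr:weather}]
Let $\omega^t=(\omega_0,\dots,\omega_t)$, restricted to histories of positive probability. Given $\omega^t$, the future is independent of $r_0,\dots,r_t$. So \eqref{eq:dp} holds with $F_t$, $Q_t$, and $C_{t+1}$ indexed by $\omega^t$, and with $C_t=\EE[Q_t\mid\omega^{t-1}]$. Index $\theta_{t+1},m_{t+1},g_t,\Gamma_t,Z_t$ by $\omega^t$ as well.

For each $\omega^t$, the proof of Lemma~\ref{le:gap} shows that the measure \eqref{eq:mu} has full support and no atoms off $\ZZ$. Since the tariff is flat, its mass on $\ZZ$ is at most $\rho|\Gamma_t|$. The derivative of $C_t$ is given by the conditional average of these measures, which again has full support and no atoms off $\ZZ$. By \eqref{eq:atoms}, the mass of this average on $\ZZ$ is $|\Gamma_{t-1}|$. So Lemma~\ref{le:gap} holds for every history. So does Lemma~\ref{le:policy}, with $m_t(y)=\EE[\lambda\mid\omega^{t-1}]$.

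Given the whole weather path, the renewables are independent and the policy obeys Lemma~\ref{le:policy}(a) and (b). Lemma~\ref{le:laws} and the proof of Theorem~\ref{th:policy} therefore apply to each path. In Lemma~\ref{le:stable}, take $e_t$ and $\beta_t$ to be maxima over histories. Steps 1--3 hold for each history. The bound in Step 4 holds for each $\omega^t$ and is then averaged over $\omega_t$, whose conditional law is observed and hence common to both households.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{co:tariff}]
By Theorem~\ref{th:policy}, the households share $d_t^\pm$ and $F_t$. Under the new rates, optimal consumption still lies in $[d_t^+,d_t^-]$. So both maximize over the same convex set of adapted schedules. Let $V$ and $\tilde V$ be their expected surpluses, with $U_t(d_t^+)=\tilde U_t(d_t^+)=0$. By Theorem~\ref{th:utility}, $U_t-\tilde U_t$ is $\varepsilon_n$-Lipschitz on $[d_t^+,d_t^-]$, an interval of length at most one. Hence $|V-\tilde V|\le T\varepsilon_n$ for every schedule, which bounds the difference of the optimal surpluses.

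Let $P$ and $\tilde P$ be the optimal schedules, and let $D^2=\EE\sum_t(d_t-\tilde d_t)^2$. Both objectives are concave, and strongly concave in consumption with modulus $1/\Lambda$. So $V(P)-V(\tilde P)$ and $\tilde V(\tilde P)-\tilde V(P)$ are each at least $D^2/(2\Lambda)$. Their sum is
\[
(V-\tilde V)(P)-(V-\tilde V)(\tilde P)\le\varepsilon_n\sqrt T\,D .
\]
Hence $D\le\Lambda\varepsilon_n\sqrt T$ and $0\le V(P)-V(\tilde P)\le\Lambda\varepsilon_n^2T$.

The expected bill of a schedule is $\EE\sum_tU_t(d_t)$ minus its value under $V$. Between $P$ and $\tilde P$, the first term differs by at most $\pup\sqrt T\,D\le\pup\Lambda\varepsilon_nT$. Adding the two differences gives the bound on the bills.
\end{proof}

\end{document}
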